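\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title[Uniformity of the eigenvalue law for Hadamard products]{The Exact Range of Uniformity of the Eigenvalue Law for Hadamard Products with Tight Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Silverstein (2021) showed that the eigenvalue distribution of $\frac1N(D\circ X_n)(D\circ X_n)^*$ has a deterministic equivalent when the $n\times N$ matrix $X_n$, with $N$ comparable to $n$, has independent standardized entries satisfying a Lindeberg condition, and the nonrandom profile $D$ satisfies a tightness-like condition. We determine how far $D$ may be allowed to depend on $X_n$. For families of profiles satisfying the tightness-like condition uniformly, the law holds uniformly over the family if and only if one scalar Rademacher average tends to zero. Otherwise no nonrandom approximation holds uniformly. In particular, the law holds for all such families of at most $2^{nr}$ profiles, or of profiles of rank at most $r$, exactly when the Lindeberg condition holds with $\sqrt{n/r}$ in place of $\sqrt n$. Under Silverstein's assumptions alone, bounded $r$ is admissible and no unbounded $r$ is. For i.i.d.\ entries with a fixed law, the law holds uniformly over a family of zero--one profiles if and only if the family has $\exp(o(n^2))$ members.
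\end{abstract}

\maketitle

\section{Introduction}
The matrices considered here are
\begin{equation}\label{B}
B_n(D)=\frac1N(D\circ X_n)(D\circ X_n)^*.
\end{equation}
For each $n$, the $n\times N$ matrix $X_n=(x_{ij})$ has independent complex entries with $\EE x_{ij}=0$ and $\EE|x_{ij}|^2=1$, whose laws may depend on $n$. The ratio $n/N$ stays between two positive constants, and $\circ$ is the entrywise product. The matrix $D=(d_{ij})$ is $n\times N$ with nonnegative entries, and will be called a \emph{profile}.

Write $F^A$ for the empirical distribution function of the eigenvalues of a Hermitian matrix $A$, and $m_F(z)=\int(x-z)^{-1}dF(x)$ for the Stieltjes transform of a distribution function $F$. The canonical equations of \cite{girko} attach to every profile a distribution function $F^0_D$ on $[0,\infty)$ through
\begin{equation}\label{canon}
m_{F^0_D}(z)=\frac1n\sum_{i=1}^ng_i,\qquad
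g_i=\Biggl(\frac1N\sum_{k=1}^N\frac{d_{ik}^2}{1+\frac1N\sum_{l=1}^nd_{lk}^2g_l}-z\Biggr)^{-1}.
\end{equation}
The relevant solution is specified in Lemma \ref{qve}.

The result of \cite{silv} rests on one hypothesis for each factor in \eqref{B}. The first is the Lindeberg condition: for every $\eta>0$,
\begin{equation}\label{lind}
\frac1{nN}\sum_{ij}\EE|x_{ij}|^2\one\{|x_{ij}|\ge\eta\sqrt n\}\to0.
\end{equation}
To state the second, call a row or a column a \emph{line}. We say that a sequence of nonempty, nonrandom families $\cD_n$ of profiles is \emph{tight} if for every $\epsilon>0$ there is an $M_\epsilon$ such that, for all $n$ and all $D\in\cD_n$,
\begin{equation}\label{tight}
\text{the entries of $D$ exceeding $M_\epsilon$ can be covered by at most $\epsilon n$ lines.}
\end{equation}
These exceptional lines may depend on $D$. Silverstein treats one profile $D_n$ for each $n$. Besides \eqref{lind} and \eqref{tight}, he assumes that $D_n$ has no zero column and that the $x_{ij}$, truncated at some fixed level, have variances bounded away from zero. He proves that almost surely $F^{B_n(D_n)}$ is asymptotically within $\epsilon$, in a metric for vague convergence, of the distribution function \eqref{canon} for a truncation of $D_n$.

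An advantage of separating the hypotheses, pointed out in that paper, is that one $X_n$ can be combined with many profiles. The null set, however, depends on the profiles. This matters as soon as the weights are selected after the data have been seen. Our purpose is to find all tight families for which a single realization of $X_n$ serves every member. With $L$ the L\'evy distance, put
\[
\Delta_n=\sup_{D\in\cD_n}L\bigl(F^{B_n(D)},F^0_D\bigr).
\]
Let $\varphi(d)=d/(1+d)$, let $\sigma_{ij}$ be independent uniform signs, independent of $X_n$, and put
\[
\cR_n=\frac1{nN}\,\EE\sup_{D\in\cD_n}\sum_{ij}\sigma_{ij}\,\varphi(d_{ij})\,|x_{ij}|^2 .
\]

\begin{theorem}\label{main}
Assume \eqref{lind}, and let $\{\cD_n\}$ be tight. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Delta_n\to0$ almost surely.
\item[(b)] There are nonrandom distribution functions $F_{n,D}$ on $[0,\infty)$ for which $\sup_{D\in\cD_n}L(F^{B_n(D)},F_{n,D})\to0$ in (outer) probability.
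\item[(c)] $\cR_n\to0$.
\end{enumerate}
When they fail, $\limsup_n\Delta_n$ is almost surely equal to a positive constant.
\end{theorem}

\begin{corollary}\label{rank}
Assume \eqref{lind}, and let $1\le r_n\le\min(n,N)$ be integers. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\eta>0$, $\ \frac1{nN}\sum_{ij}\EE|x_{ij}|^2\one\{|x_{ij}|\ge\eta\sqrt{n/r_n}\}\to0$.
\item[(ii)] $\Delta_n\to0$ a.s.\ for every tight $\{\cD_n\}$ with $\#\cD_n\le2^{nr_n}$.
\item[(iii)] $\Delta_n\to0$ a.s.\ for every tight $\{\cD_n\}$ in which all members of $\cD_n$ have rank at most $r_n$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{entropy}
Suppose that the $|x_{ij}|^2$ are uniformly integrable over all $n,i,j$, and let $\{\cD_n\}$ be tight. Then $\Delta_n\to0$ a.s.\ if and only if, for every $\gamma>0$, the family $\cD_n$ can be covered by $\exp(o(n^2))$ balls of radius $\gamma$ in the metric
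\[
\Bigl(\frac1{nN}\sum_{ij}\bigl(\varphi(d_{ij})-\varphi(d'_{ij})\bigr)^2\Bigr)^{1/2}.
\]
If all profiles have entries in $\{0,1\}$, the condition is $\log\#\cD_n=o(n^2)$.
\end{corollary}

For a single profile $\cR_n=0$, so Theorem \ref{main} contains Silverstein's law, without truncation and without his two auxiliary assumptions. By Corollary \ref{rank}, that law extends at no cost to tight families of $\exp(O(n))$ profiles or of bounded rank. Neither bound can be improved. Let $k_n\to\infty$ with $0<k_n\le n/2$, and take the $x_{ij}$ real and symmetric with
\begin{equation}\label{example}
\PP\Bigl(x_{ij}^2=\frac12+\frac n{2k_n}\Bigr)=\frac{k_n}n,\qquad
\PP\Bigl(x_{ij}^2=\frac12\Bigr)=1-\frac{k_n}n .
\end{equation}
This array meets all the assumptions of \cite{silv}, however slowly $k_n$ grows, and (i) holds only when $r_n=o(k_n)$. For i.i.d.\ entries with a fixed law, on the other hand, (i) says that $r_n=o(n)$.

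The lower bound in Theorem \ref{main} applies to every tight family, whatever its structure. It is not just a failure of the law of large numbers for the trace. If $x_{ij}=\pm1$, then $F^{B_n(D)}$ and $F^0_D$ have exactly the same mean for every $D$. Nevertheless the law fails for every family of $\exp(cn^2)$ zero--one profiles.

The closest earlier results on uniformity that we know of come from concentration. For bounded profiles, and entries that are bounded or satisfy a logarithmic Sobolev inequality, the estimates of \cite{gz} and a union bound handle $\exp(o(n^2))$ profiles. Such estimates are not available under \eqref{lind}, and in the Wigner case they already fail for exponential tails \cite{bc}. Particular data-dependent scalings of rows and columns, which are profiles of rank one, are studied in \cite{lzk}. The form of (c) comes from the theory of uniform laws of large numbers \cite{vc}, \cite{gzinn}. That theory concerns sums of independent terms, which the eigenvalue distribution is not.

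To prove that (c) is sufficient, we reveal the entries in decreasing order of size and show that any data-dependent profile is nearly predictable. The argument borrows three ideas: bounding the information in noisy observations by a mean width, as in \cite{eldan}; conditioning on a ghost sample, as in \cite{sz}; and the coupling of \cite{marton}. It leads to a matrix of martingale differences. Such matrices are treated in \cite{gnt} when the conditional variances are close to nonrandom ones. Ours need not be, and we use a self-avoiding path expansion of the kind introduced in \cite{feenberg}. To prove that (c) is necessary, we resample parts of $X_n$ so as to isolate first the trace and then a sum over cycles of length four, to which Sudakov's minoration applies.

Section 2 collects the lemmas, and Section 3 contains the proofs of the three statements above.

\section{Lemmas}
Positions $(i,j)$ are denoted by $e$, and $p=n+N$. The letters $c,C$ stand for positive constants that do not depend on $n$ and may change from line to line. We write $\|\cdot\|_q$ for the $\ell_q$ norm of a vector or of the entries of a matrix, $\|A\|$ for the spectral norm, and
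\[
|A|_q=\bigl(\tfrac1n\tr(AA^*)^{q/2}\bigr)^{1/q}.
\]
For a bounded set $\cA$ of real $n\times N$ arrays $a=(a_e)$, let
\[
W(\cA)=\EE\sup_{a\in\cA}\sum_e\sigma_ea_e,\qquad
R(\cA)=\frac1{nN}\EE\sup_{a\in\cA}\sum_e\sigma_ea_e|x_e|^2 .
\]

\begin{lemma}[{\cite[Chapters 3, 4, 6]{lt}}]\label{rad}\
\begin{enumerate}
\item[(i)] (Contraction.) Applying a $1$-Lipschitz function $f_e$ to each coordinate $a_e$ does not increase $W(\cA)$.
\item[(ii)] $W(\cA)\le C\sup_{a\in\cA}\|a\|_2\sqrt{\log\#\cA}$.
\item[(iii)] (Symmetrization.) For independent integrable real $y_e$, independent of the signs,
\begin{align*}
\EE\sup_a\sum a_e(y_e-\EE y_e)&\le2\,\EE\sup_a\sum\sigma_ea_ey_e,\\
\EE\sup_a\sum\sigma_ea_e(y_e-\EE y_e)&\le2\,\EE\sup_a\Bigl|\sum a_e(y_e-\EE y_e)\Bigr|.
\end{align*}
\item[(iv)] (Sudakov.) If $\cA$ contains $k$ points at mutual $\ell_2$ distance at least $t$, and the $g_e$ are independent standard normal, then $\EE\sup_a\sum g_ea_e\ge ct\sqrt{\log k}$.
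\end{enumerate}
\end{lemma}

\begin{lemma}\label{pack}
Let $\|a\|_2\le C_0n$ for all $a\in\cA$. For each $\alpha>0$ there is a $\beta>0$, independent of $n$ and $\cA$, with the following properties. If $W(\cA)\ge\alpha n^2$, then $\cA$ contains at least $\exp(\beta n^2)$ points at mutual distance at least $\beta n$. If $\cA$ contains at least $\exp(\alpha n^2)$ points at mutual distance at least $\alpha n$, then $W(\cA)\ge\beta n^2$.
\end{lemma}
\begin{proof}
If a maximal $\gamma n$-separated subset has $k$ points, Lemma \ref{rad}(ii) gives $W(\cA)\le C\gamma n^2+Cn\sqrt{\log k}$. Taking $\gamma$ small proves the first claim. For the second, split $g_e$ according to whether $|g_e|\le t$. Lemma \ref{rad}(iv) and (i) give
\[
c\alpha^{3/2}n^2\le\EE\sup_a\sum g_ea_e\le tW(\cA)+Cn^2\bigl(\EE g_e^2\one\{|g_e|>t\}\bigr)^{1/2}.
\]
Now take $t$ large.
\end{proof}

\begin{lemma}[{\cite[Sections 2.1, 2.3]{tao}}]\label{conc}
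Let $y_1,\dots,y_k$ be independent and $f=f(y_1,\dots,y_k)$ real.
\begin{enumerate}
\item[(i)] (McDiarmid.) If changing one variable changes $f$ by at most $b$, then $\PP(|f-\EE f|\ge t)\le2\exp(-ct^2/(kb^2))$.
\item[(ii)] (Talagrand.) If $y_l\in\mathbb C$, $|y_l|\le4$, and $f$ is a real seminorm with $f(y)\le C_0\|y\|_2$, then $\PP(f\le(\EE f^2)^{1/2}-t)\le C\exp(-ct^2)$, where $c,C$ depend only on $C_0$.
\end{enumerate}
Moreover, an $n\times N$ matrix $Z$ with independent centered entries bounded by $4$ satisfies $\EE\|Z\|^2\le Cn$.
\end{lemma}

\begin{lemma}\label{union}
Suppose $|x_e|\le\delta\sqrt N$ for all $e$, where $\delta\le1$. If $\cA_1,\dots,\cA_k\subset[-1,1]^{n\times N}$ and $k\le2^p$, then $R(\bigcup_l\cA_l)\le\max_lR(\cA_l)+C\delta$.
\end{lemma}
\begin{proof}
Let $f_l=\sup_{a\in\cA_l}\sum\sigma_ea_e|x_e|^2$, and reveal the pairs $(\sigma_e,x_e)$ one at a time. Since $\delta^2N\ge1$, the martingale differences of $f_l$ are bounded by $|x_e|^2+1\le2\delta^2N$ and have conditional second moments at most $4\delta^2N$. Take $\lambda=1/(2\delta N)$. From $\exp t\le1+t+t^2$ for $|t|\le1$ we get $\EE\exp(\lambda(f_l-\EE f_l))\le\exp n$. Hence $\EE\max_l(f_l-\EE f_l)\le2\delta N(n+\log k)$.
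\end{proof}

From now on $z=\mathrm iv$ with $v>0$. For an $n\times N$ matrix $Y$ put
\[
\wh Y=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad G(Y)=(\wh Y-zI)^{-1},\qquad s(Y)=\frac1n\tr G(Y).
\]
Then $\|G(Y)\|\le1/v$, and with $F=F^{YY^*}$,
\begin{equation}\label{sm}
s(Y)=s(-Y)=2z\,m_F(z^2)-\frac{N-n}{nz}.
\end{equation}
We also write $Y_D(Z)=N^{-1/2}D\circ Z$.

\begin{lemma}[{\cite[Theorem 2.1]{aek}}]\label{qve}
Let $S=N^{-1}D\circ D$ have all line sums at most $\Lambda$. For $\Im w>0$ the system
\[
-1/m_a=w+(\wh Sm)_a,\qquad a=1,\dots,p,
\]
has a unique solution with all $\Im m_a>0$. Each $m_a$ is the Stieltjes transform of a symmetric probability measure on $[-2\sqrt\Lambda,2\sqrt\Lambda]$.
\end{lemma}

Setting $m_i(w)=wg_i(w^2)$ for $i\le n$ and eliminating the other coordinates gives \eqref{canon}. This defines $F^0_D$, which is supported in $[0,4\Lambda]$. The sums of $1+zm_a$ over $a\le n$ and over $a>n$ are equal. Therefore $s^0(D):=\frac1n\sum_{a\le p}m_a(z)$ is the right side of \eqref{sm} with $F=F_D^0$.

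\begin{lemma}\label{pert}
For $n\times N$ matrices $Y,Y'$ with $k=\rank(Y-Y')$,
\[
\sup_x|F^{YY^*}(x)-F^{Y'Y'^*}(x)|\le\frac kn,\qquad
|s(Y)-s(Y')|\le\min\Bigl(\frac{4k}{nv},\frac{C|Y-Y'|_2}{v^2}\Bigr).
\]
If $D$ satisfies \eqref{tight}, then for every $Z$,
\begin{equation}\label{farz}
|zG(Y_D(Z))+I|_2\le C\sqrt\epsilon+CM_\epsilon v^{-1}|N^{-1/2}Z|_2 .
\end{equation}
The constants do not depend on $v$ or $\epsilon$.
\end{lemma}
\begin{proof}
The first inequality is \cite[Theorem A.44]{bs}. By the resolvent identity, $G(Y)-G(Y')$ has rank at most $2k$, spectral norm at most $2/v$, and $|\cdot|_2$ norm at most $\sqrt2|Y-Y'|_2/v^2$. This gives the second. Setting the exceptional lines to zero is a perturbation of rank at most $\epsilon n$. After doing so, use $zG(Y)+I=\wh YG(Y)$ to obtain \eqref{farz}.
\end{proof}

In the last lemma the conditional variances may depend on the past in any way, subject to an upper bound.

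\begin{lemma}\label{mart}
Let $\Lambda\ge1$ and $v\ge4\sqrt\Lambda$. Let $\Xi=(\xi_e)$ be an $n\times N$ random matrix whose entries, listed in an $\cF_0$-measurable order, are martingale differences for a filtration $(\cF_t)$. Let $\Sigma$ be the matrix of their conditional variances. Suppose that $\Sigma_e\le\omega_e\le\delta^2$, where $\omega$ is $\cF_0$-measurable with line sums at most $\Lambda$, and that $\sum|\xi_e|^4\le\delta^2$ along every line. Let $h\in\mathbb C^p$ be $\cF_0$-measurable with $\|h\|_\infty\le v/2$, and put $\mu_a=-1/(z+h_a)$. Then
\[
\EE\Bigl|s(\Xi)-\frac1n\sum_a\mu_a\Bigr|\le C\delta+C\Bigl(\frac1n\EE\|h-\wh\Sigma\mu\|_1\Bigr)^{1/2},
\]
where $C$ depends only on $v$, $\Lambda$ and the bounds on $n/N$.
\end{lemma}
\begin{proof}
By Jensen's inequality we may condition on $\cF_0$. Put $H=\wh\Xi$. Call a formal product $M$ of entries $H_{ab}$ \emph{simple} if no unordered pair $\{a,b\}$ occurs twice in it, and let $\operatorname{wt}(M)$ be the product of the corresponding numbers $2\wh\omega_{ab}$. A linear combination of distinct simple products satisfies
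\begin{equation}\label{multi}
\EE\Bigl|\sum_Mc_MM\Bigr|^2\le\sum_M|c_M|^2\operatorname{wt}(M).
\end{equation}
To see this, group the products according to their last revealed factor. The sum becomes $c_\emptyset+\sum_t(\xi_tf_t+\bar\xi_tf'_t)$, where $f_t,f'_t$ are combinations of simple products of earlier entries. These summands are orthogonal, and the $t$-th has second moment at most $2\omega_t(\EE|f_t|^2+\EE|f_t'|^2)$. Induction on the degree proves \eqref{multi}.

For a path $\gamma=(a_0,\dots,a_k)$ with distinct vertices, $k\ge0$, put
\[
\pi(\gamma)=\prod_{l=0}^k\mu_{a_l}\prod_{l=1}^k(-H_{a_{l-1}a_l}).
\]
Let $P_{ab}$ be the sum of $\pi(\gamma)$ over all such paths from $a$ to $b$, and $P_{ab}^u$ the sum over those that visit $u$. Thus $P_{aa}=\mu_a$. We have $|\mu_a|\le2/v$. So the paths with $k$ edges and with a prescribed vertex in a prescribed place contribute at most $4v^{-2}(8\Lambda/v^2)^k\le2^{-k}$ in total to the right side of \eqref{multi}. Hence, for every $a$,
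\begin{equation}\label{Pbd}
\sum_b\EE|P_{ab}|^2\le C,\qquad\sum_{b,u}\EE|P^u_{ab}|^2\le C.
\end{equation}

Now $(HP)_{ab}$ is the sum of $H_{au}\pi(\gamma)$ over $u\ne a$ and paths $\gamma$ from $u$ to $b$. The paths avoiding $a$ contribute $\one\{a=b\}-P_{ab}/\mu_a$. Those whose second vertex is $a$ contribute
\[
-\sum_u|H_{au}|^2\mu_u(P_{ab}-P^u_{ab}).
\]
Let $T_{ab}$ be the contribution of the paths that visit $a$ later. Each of its terms consists of a directed cycle through $a$ followed by a path from $a$ to $b$, and these are distinct simple products. Bounding $\wh\omega_{au}$ by $\delta^2$ in \eqref{multi} gives $\sum_b\EE|T_{ab}|^2\le2\delta^2\sum_kk2^{-k}$. We have shown that
\begin{equation}\label{approxres}
(H-zI)P=I+\operatorname{diag}(\rho)P+\mathcal E,
\end{equation}
where
\[
\rho_a=h_a-\sum_u|H_{au}|^2\mu_u,\qquad
\mathcal E_{ab}=T_{ab}+\sum_u|H_{au}|^2\mu_uP_{ab}^u .
\]
By Cauchy--Schwarz in $u$, the hypothesis on fourth powers, and \eqref{Pbd}, we have $\EE\|\mathcal E\|_2^2\le C\delta^2n$. The sum $\sum_u(|H_{au}|^2-\wh\Sigma_{au})\mu_u$ consists of martingale differences and has second moment at most $C\delta^2$. Since $\|h-\wh\Sigma\mu\|_\infty\le C$, it follows that
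\[
\EE\|\rho\|_2^2\le C\delta^2n+C\,\EE\|h-\wh\Sigma\mu\|_1 .
\]
Multiplying \eqref{approxres} by $G(\Xi)$ and taking traces, we find
\[
\Bigl|\sum_a\mu_a-\tr G(\Xi)\Bigr|\le v^{-1}\|\rho\|_2\|P\|_2+v^{-1}\sqrt p\,\|\mathcal E\|_2 .
\]
Take expectations and apply Cauchy--Schwarz and \eqref{Pbd}.
\end{proof}

\section{Proofs of the Theorem and Corollaries}
We write $X=X_n$. The quantities under the suprema in $\Delta_n$ and $\cR_n$ are continuous in $D$, so we may replace $\cD_n$ by a countable dense subset. Every supremum below is then nearly attained by a measurable choice of $D$.

By Lemma \ref{pert}, changing one column of $X$ changes $\Delta_n$ by at most $1/n$. Lemma \ref{conc}(i) and the Borel--Cantelli lemma give
\begin{equation}\label{as}
\Delta_n-\EE\Delta_n\to0\quad\text{a.s.}
\end{equation}
Thus (a) is equivalent to $\EE\Delta_n\to0$, and the last sentence of the theorem follows. It is clear that (a) implies (b).

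Next we truncate. By \eqref{lind} there are $\eta_n\to0$ for which the numbers $t_e=\EE|x_e|^2\one\{|x_e|>\eta_n\sqrt n\}$ have sum $o(n^2)$. Center $x_e\one\{|x_e|\le\eta_n\sqrt n\}$, and add a multiple of an independent sign to restore variance one. The resulting $x_e^\circ$ satisfies $|x_e^\circ|\le2\eta_n\sqrt n+1$ and $\EE|x_e-x_e^\circ|^2\le3t_e$. Replacing $X$ by $X^\circ$ changes $R(\cA)$ by $o(1)$, uniformly in $\cA\subset[-1,1]^{n\times N}$. Also, Lemma \ref{pert} gives for any tight families
\[
\EE\sup_D|s(Y_D(X))-s(Y_D(X^\circ))|\le8\epsilon/v+M_\epsilon\,o(1)\qquad\text{for every }\epsilon>0.
\]
So in statements about $R$ and $s$ we may, and do, assume that
\begin{equation}\label{bdd}
|x_e|\le\delta_n\sqrt N,\qquad\delta_n\to0.
\end{equation}
The sum of $|x_e|^2/N$ along a line then has variance at most $C\delta_n^2$. Consequently, with the maximum taken over all unions $U$ of at most $\epsilon n$ lines,
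\begin{equation}\label{lines}
\EE\max_U\sum_{e\in U}|x_e|^2\le(C\epsilon+o(1))n^2 .
\end{equation}
This bound holds for the original array as well.

\medskip\noindent\emph{Proof that} (c) \emph{implies} (a).
Suppose first that all profiles have entries in $[0,1]$ and that $R(\cD_n)\to0$. Let $\Lambda=1+\sup_n\max(1,n/N)$ and fix $v\ge4\sqrt\Lambda$. We show that for every measurable choice $D=D(X)\in\cD_n$,
\begin{equation}\label{goal}
\EE|s(Y_D(X))-s^0(D)|\to0.
\end{equation}

Fix an integer $K$. In this part the constants $C$ do not depend on $K$, while the $o(\cdot)$ terms may. Let $X^1,\dots,X^K$ be independent copies of $X$, generating the $\sigma$-field $\cG$. We realize $X$ as $x_e=x_e^{J_e}$, where the $J_e$ are independent, uniform on $\{1,\dots,K\}$, and independent of $\cG$. Put
\[
w_e=\frac1K\sum_k|x_e^k|^2,\qquad y_e=\frac1K\sum_kx_e^k,
\]
so that $\EE w_e=1$ and $\EE|y_e|^2=1/K$. Number the positions $t=1,\dots,nN$ in a $\cG$-measurable way so that $w_1\ge w_2\ge\cdots$.

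Let $S$ and $m=m(z)$ be as in Lemma \ref{qve} for the random profile $D$. Then $\|\wh Sm\|_\infty\le\Lambda/v\le v/16$. Round $\wh Sm$ to a vector $h$ with $\|h-\wh Sm\|_\infty\le1/K$ that takes at most $(CK)^{2p}$ values. We have $\|h\|_\infty\le v/2$, and $\mu_a=-1/(z+h_a)$ satisfies $\|\mu-m\|_\infty\le C/K$.

We now make noisy observations of the profile. On an enlarged probability space define signs $\sigma_t$ and numbers $\tilde d_t\in[0,1]$ recursively by
\[
\tilde d_t=\EE(d_t\mid\cG,\sigma_{<t}),\qquad
\PP(\sigma_t=\pm1\mid\cG,J,\sigma_{<t})=\tfrac12\bigl(1\pm(d_t-\tilde d_t)\bigr).
\]
Then $\EE(\sigma_t\mid\cG,\sigma_{<t})=0$. So, given $\cG$, the $\sigma_t$ are independent uniform signs. Moreover,
\[
\alpha_t:=\EE\bigl((d_t-\tilde d_t)^2\mid\cG\bigr)=\EE(\sigma_td_t\mid\cG).
\]
Since $D\in\cD_n$, it follows that
\begin{equation}\label{predict}
\EE\sum_tw_t\alpha_t\le\EE\sup_{D'\in\cD_n}\sum_t\sigma_td'_tw_t\le nN\,R(\cD_n)=o(n^2).
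\end{equation}

The same numbers $\alpha_t$ control what the observations disclose about $J$. Let $\mathsf H$ and $\mathsf I$ denote entropy and mutual information, computed for a fixed value of $(X^1,\dots,X^K)$, and put
\[
\lambda_t=\log K-\mathsf H(J_t\mid h,J_{<t},\sigma_{<t}).
\]
A sign with mean $b$ has entropy at least $\log2-b^2$. The chain rule therefore gives $\mathsf I(J;\sigma_{\le u})\le\sum_{t\le u}\alpha_t$. As conditioning reduces entropy, we have for every $u$
\[
\sum_{t\le u}\lambda_t\le\sum_{t\le u}\bigl(\log K-\mathsf H(J_t\mid h,J_{<t},\sigma_{\le u})\bigr)
=\mathsf I(J_{\le u};h,\sigma_{\le u})\le\mathsf H(h)+\sum_{t\le u}\alpha_t .
\]
Multiply by $w_u-w_{u+1}\ge0$, where $w_{nN+1}=0$, and sum over $u$. Since $w_1\le\delta_n^2N$, this gives
\begin{equation}\label{info}
\EE\sum_tw_t\lambda_t\le2p\,\delta_n^2N\log(CK)+\EE\sum_tw_t\alpha_t=o(n^2).
\end{equation}

Let $U_t$ be independent uniform variables on $[0,1]$, independent of everything so far. Let $\cF_t$ be generated by $\cG$, $h$, and $(J_u,\sigma_u,U_u)_{u\le t}$. Using $U_t$, couple the conditional law of $J_t$ given $\cF_{t-1}$ maximally with the uniform law. This yields an $\cF_t$-measurable $J'_t$ which is uniform given $\cF_{t-1}$. By Pinsker's inequality $\PP(J'_t\ne J_t\mid\cG)\le\sqrt{\lambda_t}$. Hence \eqref{info} and Cauchy--Schwarz give
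\begin{equation}\label{couple}
\EE\sum_tw_t\one\{J_t'\ne J_t\}=o(n^2).
\end{equation}

Let $\chi_e=0$ if $e$ lies on a line along which $w/N$ has sum greater than $\Lambda$, and $\chi_e=1$ otherwise. Any line sum $\ell$ of $w/N$ has mean at most $\Lambda-1$, so $\EE\,\ell\one\{\ell>\Lambda\}\le\Lambda\operatorname{Var}\ell\le C\delta_n^2$. Therefore
\begin{equation}\label{chi}
\EE\sum_ew_e(1-\chi_e)=o(n^2).
\end{equation}
Define $\xi_t=N^{-1/2}\chi_t\tilde d_t(x_t^{J'_t}-y_t)$. These are martingale differences for $(\cF_t)$, with conditional variances
\[
\Sigma_t=N^{-1}\chi_t\tilde d_t^{\,2}(w_t-|y_t|^2)\le\omega_t:=\chi_tw_t/N .
\]
Since $|\xi_t|^2\le4K\omega_t$ and $\omega_t\le\delta_n^2$, Lemma \ref{mart} applies with $\delta=4K\sqrt\Lambda\,\delta_n$. From \eqref{predict}, \eqref{couple}, \eqref{chi} and $|x_t^k|^2\le Kw_t$, we obtain
\begin{equation}\label{close}
\EE|Y_D(X)-\Xi|_2^2\le\frac CK+o(1),\qquad
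\frac1n\EE\sum_e\Bigl|\Sigma_e-\frac{d_e^2w_e}N\Bigr|\le\frac1K+o(1).
\end{equation}

It remains to replace $w_e$ by $1$ in the second estimate. For fixed $a\in\{\pm1\}^n$ and $b\in\{\pm1\}^N$, contraction shows that the arrays $(a_ib_jd_{ij}^2)$, $D\in\cD_n$, form a set with $R$ at most $2R(\cD_n)$. By symmetrization and Lemma \ref{union},
\[
\EE\sup_{D\in\cD_n}\max_{a,b}\sum_{ij}a_ib_jd_{ij}^2(w_{ij}-1)\le2nN\bigl(2R(\cD_n)+C\delta_n\bigr)=o(n^2).
\]
The maximum over $a,b$ is the $\ell_\infty\to\ell_1$ norm. Together with \eqref{close} this gives $\frac1n\EE\|(\wh S-\wh\Sigma)m\|_1\le C/K+o(1)$. The same bound holds for
\[
h-\wh\Sigma\mu=(h-\wh Sm)+(\wh S-\wh\Sigma)m+\wh\Sigma(m-\mu).
\]
By Lemmas \ref{mart} and \ref{pert} and \eqref{close}, the left side of \eqref{goal} is at most $CK^{-1/2}+o(1)$. Letting $K\to\infty$ proves \eqref{goal}.

By \eqref{sm}, the Stieltjes transforms of $F^{B_n(D)}$ and $F^0_D$ at $-v^2$ therefore differ by $o(1)$ in probability, uniformly in $D$. This holds for the original array and for every $v\ge4\sqrt\Lambda$. All the $F_D^0$ are supported in $[0,4\Lambda]$. Helly's theorem and the identity theorem show that, for each $\gamma>0$, close enough agreement at finitely many of these points forces L\'evy distance at most $\gamma$. Hence $\EE\Delta_n\to0$. By scaling, the same is true for any uniformly bounded families with $R(\cD_n)\to0$.

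We record a consequence. If two profiles $D,D'$ agree outside $k$ lines, then
\begin{equation}\label{rank0}
L(F^0_D,F^0_{D'})\le k/n .
\end{equation}
To prove it we replicate the profile, as in the existence proof in \cite{silv}. Replacing each entry by a constant $\ell\times\ell$ block leaves $F_D^0$ and $F^0_{D'}$ unchanged. By the case just proved, applied to one-element families and matrices of independent signs, these two are the limits as $\ell\to\infty$ of the corresponding empirical distribution functions. The latter differ by at most $k\ell/(n\ell)$, by Lemma \ref{pert}.

Finally, let $\{\cD_n\}$ be tight with $\cR_n\to0$. Replace each $d_e$ by $\min(d_e,M_\epsilon)$. This is a $(1+M_\epsilon)^2$-Lipschitz function of $\varphi(d_e)$, so by contraction the bounded case applies to the new families. Lemma \ref{pert} and \eqref{rank0} give $\limsup_n\EE\Delta_n\le2\epsilon$. In view of \eqref{as}, this proves (a).

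\medskip\noindent\emph{Proof that} (b) \emph{implies} (c).
The function $1/(x+v^2)$ is Lipschitz and of bounded variation on $[0,\infty)$. So by (b) and \eqref{sm}, for each $v>0$ there are nonrandom numbers $s_n(D)$ with $\EE\sup_D|s(Y_D(X))-s_n(D)|\to0$. As explained above, we may assume \eqref{bdd}. If $X'$ and $X''$ each have the law of $X$, then, whatever their joint law,
\begin{equation}\label{U}
\EE\sup_D|s(Y_D(X'))-s(Y_D(X''))|\to0\qquad\text{for every }v>0.
\end{equation}
Suppose that (c) fails, and restrict $n$ to a subsequence on which $\cR_n\ge c$. In this part constants do not depend on $v$ or on the parameter $\theta$ introduced below.

We begin by fixing the exceptional lines. Choose $\epsilon$ small enough that, by \eqref{lines}, omitting the exceptional lines of each $D$ from the sum in $\cR_n$ leaves at least $c/2$. There are at most $2^p$ possible sets of lines. By Lemma \ref{union} we can pass to a subfamily whose members all have the same exceptional lines, and still have a positive lower bound. Let $Q$ be the set of positions outside these lines. By contraction we may replace $\varphi(d_e)$ by $d_e$. Dividing all profiles by $M_\epsilon$ preserves tightness and \eqref{U}. Thus we may assume that $d_e\le1$ for all $e\in Q$ and $D\in\cD_n$, and that
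\begin{equation}\label{big}
\EE\sup_D\sum_{e\in Q}\sigma_ed_e|x_e|^2\ge cn^2 .
\end{equation}
The letter $\epsilon$ is now free again. We write $\vartheta(v)$ for any quantity that is independent of $n$ and tends to $0$ as $v\to\infty$.

\smallskip\noindent\emph{Step 1: the trace.} We claim that
\begin{equation}\label{trace}
\EE\sup_D\Bigl|\sum_{e\in Q}d_e^2(|x_e|^2-1)\Bigr|=o(n^2).
\end{equation}
The trace is not weakly continuous, so this needs an argument. Let $D=D(X)$ be a measurable choice, and let $\tau=\frac1{nN}\sum_{e\in Q}d_e^2(|x_e|^2-1)$. We must show that $\EE|\tau|\to0$.

Let $X'$ be an independent copy of $X$. Independently of both, let $\beta_e$ be independent Bernoulli variables with mean $\theta\in(0,1)$ for $e\in Q$, and let $\beta_e=0$ for $e\notin Q$. Put
\[
Y=Y_D(X'-\beta\circ X'),\qquad V=Y_D(\beta\circ X),\qquad V'=Y_D(\beta\circ X').
\]
The array $X'+\beta\circ(X-X')$ has the law of $X$. Hence $\EE|s(Y+V)-s(Y+V')|\to0$ by \eqref{U}. With $G=G(Y)$, the resolvent identity gives
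\begin{equation}\label{expand}
s(Y+V)=s(Y)-\frac1n\tr G^2\wh V+\frac1n\tr G^2\wh V\,G(Y+V)\wh V,
\end{equation}
and likewise for $V'$.

Consider the linear terms, conditionally on $(X,\beta)$. The one with $V'$ has mean zero, because $V'$ is centered and independent of $Y$. The one with $V$ has mean $\psi'(0)$, where $\psi(t)=\EE(s(Y+tV)\mid X,\beta)$. If the entries of $Y$ are multiplied by independent signs, $\psi$ becomes an even function, by \eqref{sm}. This operation changes $\psi$ by at most
\[
C\epsilon/v+CM_\epsilon^3\delta_n/v^4\qquad\text{for every }\epsilon>0 .
\]
Indeed, first set the exceptional lines of $Y$ to zero, using Lemma \ref{pert}. Then replace the remaining entries one at a time, as in \cite{chat}. The first two moments of their real and imaginary parts are unchanged, the third derivatives of $s$ in one entry are at most $C/(nv^4)$, and the third absolute moments sum to at most $M_\epsilon^3\delta_nn$. Thus $|\psi(t)-\psi(-t)|$ is bounded by a nonrandom $o(1)$. Since $|\psi''|\le Cv^{-3}|V|_2^2$, we get $\EE|\psi'(0)|\le o(1)/t+Ct/v^3$ for each $t>0$. Hence $\EE|\psi'(0)|\to0$.

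For the quadratic terms write $V=\theta V_0+V_1$, where $V_0=Y_D(\one_Q\circ X)$. Then $\EE|V_0|_2^2\le1$ and $\EE|V_1|_2^2\le\theta$. Given $X$, the entries of $V_1$ are independent, centered, and bounded by $|x_e|/\sqrt N$. So $\EE\tr(V_1V_1^*)^2$ is at most the expected sum of the squared line sums of $(|x_e|^2/N)$, which gives $\EE|V_1|_4^4\le C$. In the same way $\EE|V'|_4^4\le C$. In the expression
\[
\frac{z^3}n\tr G^2\wh V\,G(Y+V)\wh V+\frac1n\tr\wh V^2,
\]
replacing $V$ by $V_1$ outside the resolvents costs at most $C\theta^{3/2}$ in $L^1$. Next replace each of the three factors $zG(\cdot)$ by $-I$. By H\"older's inequality, with exponents $2,4,4$, and \eqref{farz}, this costs $\vartheta(v)$. What remains is zero. The corresponding expression for $V'$ is at most $\vartheta(v)$ in $L^1$.

Finally,
\[
\EE\Bigl(\frac1n\tr\wh V^2-\frac1n\tr\wh{V'}^2\Bigm|X\Bigr)=2\theta\tau .
\]
Subtract the two expansions \eqref{expand}, multiply by $z^3$, and condition on $X$. We obtain
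\[
2\theta\limsup_n\EE|\tau|\le C\theta^{3/2}+\vartheta(v).
\]
Letting $v\to\infty$ and then $\theta\to0$ proves \eqref{trace}.

\smallskip\noindent\emph{Step 2: a large separated subfamily.} For a real array $w$ let
\[
\Psi(w)=\EE_\sigma\sup_D\sum_{e\in Q}\sigma_ed_ew_e .
\]
This function is sublinear, depends only on the $|w_e|$, and by contraction is nondecreasing in each of them. Put $u_e=\bigl||x_e|^2-1\bigr|$. For $\gamma>0$, the number $\max(d,\gamma)$ is within $\gamma$ of $d$ and is a $1/(2\gamma)$-Lipschitz function of $d^2$. So contraction, symmetrization and \eqref{trace} give $\EE\Psi(u)\le2\gamma nN+o(n^2)$ for every $\gamma$. That is, $\EE\Psi(u)=o(n^2)$. By Jensen's inequality also $\Psi(\EE u)=o(n^2)$.

Let $Q_1=\{e\in Q:\EE u_e\le1/4\}$. On $Q$ we have $|x_e|^2\le u_e+4\EE u_e+\one_{Q_1}(e)$. Hence \eqref{big} forces $\Psi(\one_{Q_1})\ge cn^2$. By Lemma \ref{pack}, there is a subfamily $\cD_n'$ with at least $\exp(cn^2)$ members such that
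\begin{equation}\label{sep}
\sum_{e\in Q_1}(d_e-d_e')^2\ge cn^2\qquad\text{for distinct }D,D'\in\cD_n'.
\end{equation}

\smallskip\noindent\emph{Step 3: cycles of length four.} With $X'$ an independent copy of $X$, let
\[
\zeta_e=(x_e'-x_e)\one\{e\in Q_1,\ |x_e|\le2,\ |x_e'|\le2\}.
\]
The $\zeta_e$ are independent, symmetric and bounded by $4$. By exchangeability $x_e+\zeta_e$ has the law of $x_e$. For $e\in Q_1$,
\begin{equation}\label{zeta}
\EE|\zeta_e|^2\ge2-2\,\EE(|x_e|^2+1)\one\{|x_e|>2\}\ge2-\tfrac{10}3\EE u_e\ge1 .
\end{equation}
Independently give each position a uniform random color $\kappa_e\in\{1,2,3,4\}$. Put
\[
\zeta^q_e=\zeta_e\one\{\kappa_e=q\},\qquad Z_q=Y_D(\zeta^q),\qquad X(t)=X+\sum_{q=1}^4t_q\zeta^q\quad(t\in[0,1]^4).
\]
Writing $G_t=G(Y_D(X(t)))$ and differentiating once in each $t_q$, we have
\begin{multline}\label{diff4}
\sum_{t\in\{0,1\}^4}(-1)^{t_1+\dots+t_4}s(Y_D(X(t)))\\
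=\int_{[0,1]^4}\frac1n\sum\tr G_t\wh Z_{q_1}G_t\wh Z_{q_2}G_t\wh Z_{q_3}G_t\wh Z_{q_4}G_t\,dt,
\end{multline}
where the sum on the right is over all orderings of the four colors. Each of the sixteen arrays on the left has the law of $X$. By \eqref{U}, the supremum over $D$ of the modulus of the left side tends to $0$ in $L^1$.

Call $D$ \emph{regular} if $\|Z_q\|\le C_1$ for $q=2,3,4$. By Lemma \ref{conc} we can fix $C_1$ so that each given $D$ is regular with probability at least $7/8$. We always have $|Z_1|_2\le4$. Multiply \eqref{diff4} by $z^5$ and replace each $zG_t$ by $-I$. For regular $D$ the error is at most $C\sup_t|zG_t+I|_2$. By \eqref{farz}, its supremum over $D$ has expectation at most $\vartheta(v)$. The main term is the negative of
\[
\frac1n\sum\tr\wh Z_{q_1}\wh Z_{q_2}\wh Z_{q_3}\wh Z_{q_4}=\frac8n\Re\tr Z_1\Gamma^*=\frac8{nN}\sum_ea_e(D).
\]
Here $\Gamma=\sum Z_{q_2}Z_{q_3}^*Z_{q_4}$, summed over the orderings of $2,3,4$, and
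\[
a_e(D)=N\,\Re\bigl((Z_1)_e\overline{\Gamma_e}\bigr).
\]
The main term does not depend on $v$. Letting $n\to\infty$ and then $v\to\infty$, we find that $\EE\sup_{D\text{ regular}}|\sum_ea_e(D)|=o(n^2)$, an empty supremum being $0$. Multiplying the entries of $\zeta^1$ by independent signs changes neither the law of $(\zeta,\kappa)$ nor the set of regular profiles. Therefore
\begin{equation}\label{small}
\EE\sup_{D\text{ regular}}\Bigl|\sum_e\sigma_ea_e(D)\Bigr|=o(n^2).
\end{equation}
Note also that for each $q\in\{2,3,4\}$,
\begin{equation}\label{anorm}
\|a(D)\|_2\le24\,\|\zeta^q\|_2\prod_{q'\in\{2,3,4\}\setminus\{q\}}\|Z_{q'}\| .
\end{equation}
In particular $\|a(D)\|_2\le Cn$ for regular $D$.

\smallskip\noindent\emph{Step 4: the arrays $a(D)$ are separated.} We show that for distinct $D,D'\in\cD'_n$ and large $n$,
\begin{equation}\label{pair}
\PP\bigl(D\text{ and }D'\text{ are regular and }\|a(D)-a(D')\|_2\le c_1n\bigr)\le C\exp(-c_2n^2),
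\end{equation}
with constants independent of the pair.

Condition on the colors and on $\zeta^1$. Let $f_1=\|a(D)-a(D')\|_2$. For $q=2,3,4$ let $f_q^2$ be the expectation of $f_{q-1}^2$ over $\zeta^q$. Then $f_{q-1}$ is a real seminorm in $\zeta^q$. By \eqref{anorm} and Lemma \ref{conc}, it is at most $C\|\zeta^q\|_2$, provided that $\|Z_{q'}\|\le C_1$ for both profiles and all $q'>q$. Apply Lemma \ref{conc}(ii) three times. For every $\gamma>0$,
\begin{equation}\label{chain}
\PP(D\text{ and }D'\text{ are regular and }f_1\le f_4-3\gamma n)\le C\exp(-c\gamma^2n^2).
\end{equation}

For a matrix $A$ and indices $i,k\le n$ and $j,l\le N$, write $\Pi A=A_{ij}\bar A_{il}A_{kl}\bar A_{kj}$. The sum of $\Pi A$ over all four indices is $\tr(AA^*)^2$. Let $\iota$ be the indicator that $\kappa_{ij}=1$ and $\{\kappa_{il},\kappa_{kl},\kappa_{kj}\}=\{2,3,4\}$. Then
\[
a_{ij}(D)=\frac1N\sum_{k\ne i,\ l\ne j}\iota\;\Pi D\;\Re\,\Pi\zeta .
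\]
The variable $\zeta_{kl}$ occurs in only one term of this sum, so the terms are conditionally orthogonal. Hence
\[
f_4^2=\frac1{N^2}\sum_{i\ne k,\ j\ne l}\iota\,(\Pi D-\Pi D')^2\,\EE\bigl((\Re\,\Pi\zeta)^2\mid\zeta_{ij}\bigr).
\]
A term vanishes unless its four positions are in $Q_1$, so the terms are uniformly bounded. Changing one pair $(\kappa_e,\zeta_e)$ thus changes $f_4^2$ by at most $C$. By Lemma \ref{conc}(i) and \eqref{chain}, it suffices for \eqref{pair} to prove that $\EE f_4^2\ge cn^2$.

Put $b_e=\max(d_e-d_e',0)\one_{Q_1}(e)$. By \eqref{sep}, after interchanging $D$ and $D'$ if necessary, $\sum b_e^2\ge cn^2$. Since the profiles are nonnegative, $|\Pi D-\Pi D'|\ge\Pi b$. Also $2(\Re w)^2=|w|^2+\Re(w^2)$ for $w\in\mathbb C$. Let $A_e=b_e^2\,\EE|\zeta_e|^2$ and $A'_e=b_e^2\,\EE\zeta_e^2$. Restoring the $O(n^3)$ terms with $i=k$ or $j=l$, we get
\[
\EE f_4^2\ge\frac3{256N^2}\Bigl(\tr(AA^*)^2+\tr(A'A'^*)^2-Cn^3\Bigr).
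\]
The second trace is nonnegative. By \eqref{zeta}, the first is at least
\[
\|A\|^4\ge\Bigl(\sum_eA_e\Bigr)^4\Big/(nN)^2\ge cn^4 .
\]
This proves \eqref{pair}.

To finish, reduce $\cD_n'$ to $\lceil\exp(c_3n^2)\rceil$ members, where $0<c_3<c_2/2$ is small. By \eqref{pair}, with probability tending to one the arrays $a(D)$ of its regular members are at mutual distance at least $c_1n$. By Markov's inequality, at least half of its members are regular with probability at least $3/4$. When both events occur, Lemma \ref{pack} gives
\[
\EE_\sigma\sup_{D\text{ regular}}\sum_e\sigma_ea_e(D)\ge cn^2 .
\]
This contradicts \eqref{small}, and Theorem \ref{main} is proved.\qed

\medskip\noindent\emph{Proof of Corollary} \ref{rank}.
We return to the original array and write $r=r_n$. Given $\eta>0$, call $x_e$ \emph{large} if $|x_e|\ge\eta\sqrt{n/r}$. Let $w_e=|x_e|^2$ if $x_e$ is not large, and $w_e=0$ otherwise. Then $\EE\|w\|_2\le C\eta n^{3/2}r^{-1/2}$.

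Assume (i). The large entries contribute $o(1)$ to $\cR_n$. If $\#\cD_n\le2^{nr}$, Lemma \ref{rad}(ii) bounds the contribution of the others by $Cn^{-2}\sqrt{nr}\,\EE\|w\|_2\le C\eta$. So $\cR_n\to0$, and (ii) holds.

For (iii), set the exceptional lines of each $D$ to zero. This does not increase the rank, and by \eqref{lines} it changes $\cR_n$ by at most $C\epsilon+o(1)$. A real matrix of rank at most $r$ with entries bounded by $M_\epsilon$ has the form $(\langle u_i,u'_j\rangle)$ with $\max\|u_i\|_2\max\|u_j'\|_2\le M_\epsilon\sqrt r$, by John's theorem; see \cite{lmss}. By contraction, Grothendieck's inequality and Lemma \ref{rad}(ii), the entries that are not large contribute at most
\[
\frac{CM_\epsilon\sqrt r}{nN}\,\EE\max_{a_i,b_j=\pm1}\sum_{ij}\sigma_{ij}a_ib_jw_{ij}
\le\frac{CM_\epsilon\sqrt{rp}}{nN}\,\EE\|w\|_2\le CM_\epsilon\eta .
\]
Letting $\eta\to0$ and then $\epsilon\to0$ proves (iii).

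Conversely, divide each row into $r$ cells, each with at most $2N/r$ positions. Let $\cD_n$ consist of all zero--one profiles that are constant on every cell, the division being the same in all rows. These families are tight, and $\cD_n$ has $2^{nr}$ members, all of rank at most $r$. So either (ii) or (iii) implies $\cR_n\to0$. By Khintchine's inequality,
\[
\cR_n=\frac1{4nN}\sum_{\text{cells }T}\EE\Bigl|\sum_{e\in T}\sigma_e|x_e|^2\Bigr|
\ge\frac c{nN}\sum_T\EE\Bigl(\sum_{e\in T}|x_e|^4\Bigr)^{1/2}.
\]
The number $\nu$ of large entries in $T$ has mean at most $2N/(\eta^2n)\le C/\eta^2$. By Cauchy--Schwarz, independence and Jensen's inequality,
\[
\EE\Bigl(\sum_{e\in T}|x_e|^4\Bigr)^{1/2}\ge\EE\sum_{\substack{e\in T\\x_e\text{ large}}}\frac{|x_e|^2}{\sqrt\nu}
\ge\Bigl(1+\frac C{\eta^2}\Bigr)^{-1/2}\sum_{e\in T}\EE|x_e|^2\one\{x_e\text{ large}\}.
\]
Summing over the cells gives (i).\qed

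\medskip\noindent\emph{Proof of Corollary} \ref{entropy}.
Uniform integrability implies \eqref{lind}. Let $\cA_n=\{(\varphi(d_e)):D\in\cD_n\}$. By Jensen's inequality and contraction, for every $t>0$,
\[
\frac{W(\cA_n)}{nN}\le\cR_n\le t\,\frac{W(\cA_n)}{nN}+\max_e\EE|x_e|^2\one\{|x_e|^2>t\}.
\]
Hence (c) is equivalent to $W(\cA_n)=o(n^2)$. By Lemma \ref{pack}, this is equivalent to the covering condition. Two zero--one profiles in one ball of radius $\gamma$ differ in at most $16\gamma^2nN$ positions. So such a ball contains at most $\exp(c(\gamma)n^2)$ of them, where $c(\gamma)\to0$ as $\gamma\to0$. For these profiles the covering condition is therefore the same as $\log\#\cD_n=o(n^2)$.\qed

\end{document}
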